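\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tp}{top}
\newcommand\R{\mathbb R}
\newcommand\cE{\mathcal E}
\newcommand\cU{\mathcal U}
\newcommand\cV{\mathcal V}
\newcommand\cW{\mathcal W}
\newcommand\cY{\mathcal Y}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}{Definition}

\begin{document}

\begin{frontmatter}
\title{An Exact Trade-off Between Sensors, Time and Computation\\ for Initial Value Problems with Sparse Initial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A system $\dot x=f(t,x)$ of $m$ ordinary differential equations, with Lipschitz constant $L$, starts from an unknown $s$-sparse vector and is seen only through $n$ linear measurements at time $T$. We determine how many simulations of the system are needed, in the worst case, to reconstruct the initial data. Suppose that $n/m\to\alpha<1$, $s\to\infty$ and $n\gg s\ln(em/s)$, and define $\gamma$ by
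$$(1-\alpha)(1-\gamma)=e^{2\pi-4LT}.$$
If $\gamma>0$, the answer is $\binom ms^{\gamma+o(1)}$. If $\gamma<0$, a bounded number of simulations halves the error, and the reconstruction takes polynomial time. The decoder is stable under noise and imperfect sparsity. The lower bound holds for every measurement matrix and every randomized decoder.
\end{abstract}
\end{frontmatter}

\section{Introduction and Results}

A vector in $\R^m$ is $s$-sparse if at most $s$ of its entries are nonzero. Two facts account for the success of compressed sensing: about $s\ln(em/s)$ linear measurements determine such a vector stably, and it can be found without examining the $\binom ms$ possible supports. Both facts have counterparts for the initial state of a linear dynamical system \cite{DY,SWV,JM}. The survey \cite{Ba} describes the wider role of sparsity in control.

This work concerns nonlinear systems. Let $x(\cdot)$ solve
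\begin{equation}\label{ode}
\dot x(t)=f(t,x(t)),\quad 0\le t\le T;\qquad x(0)=x^0\in\R^m,
\end{equation}
and suppose that $n$ sensors, the rows of an $n\times m$ matrix $A$, report a vector $b$ with
\begin{equation}\label{obs}
\|b-Ax(T)\|\le\epsilon .
\end{equation}
All norms are Euclidean. We assume that $f$ belongs to the class $\mathcal F_L$ of continuous fields satisfying $\|f(t,y)-f(t,z)\|\le L\|y-z\|$.

Tarfulea \cite{Ta} posed the problem of recovering a sparse $x^0$ from $b$. For restricted isometry matrices and short times, he proved uniqueness and an error bound for the minimizer of an $l_1$ problem with a nonconvex constraint. His conditions require $LT<1/\|A\|$, which is about $\sqrt{n/m}$ for the usual random matrices. Longer times do not destroy the information. Indeed, the covering argument of Bora, Jalal, Price and Dimakis \cite{BJPD} applies to any Lipschitz image of a low-dimensional set, but it leaves a global minimization to be carried out. Efficient methods for nonlinear measurements, such as \cite{Bl,EFS,CM}, rest on restricted isometry or approximate invertibility conditions, which the Lipschitz assumption does not supply when $LT$ is large. Two questions remain.

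\medskip
{\bf Question 1:} Given the number of sensors and the time $T$, how much computation does the reconstruction of $x^0$ take?

{\bf Question 2:} Given an arbitrarily large $T$, how many sensors make the reconstruction efficient?
\medskip

We answer both in the model in which the system is available as a simulator.

\begin{Def}
A simulation takes a point $(t,z)\in[0,T]\times\R^m$ and returns the solution of $\dot x=f(t,x)$ on $[0,T]$ through that point. A decoder is a possibly randomized procedure that knows $A$, $b$, $L$, $T$, $s$ and a bound on $\|x^0\|$, learns about $f$ through adaptively chosen simulations, and returns a vector $x^*$.
\end{Def}

\begin{Def}
The cost of $s$-sparse observability, $Q=Q(m,n,s,LT)$, is the least $q$ for which there are a random $n\times m$ matrix $A$ and a decoder making at most $q$ simulations with the following property. For every $f\in\mathcal F_L$ and every $s$-sparse $x^0$ with $\|x^0\|\le1$, the data $b=Ax(T)$ lead to $\|x^*-x^0\|\le1/2$ with probability at least $2/3$.
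\end{Def}

The results are governed by the function
$$\tau(\alpha,\gamma):=\frac\pi2+\frac14\ln\frac1{(1-\alpha)(1-\gamma)},\qquad \alpha,\gamma\in[0,1).$$
Here $\alpha$ is the fraction of the state that is measured, and $\gamma$ is the fraction of the support that the decoder can afford to guess. Our first result says that these resources suffice as long as $LT<\tau(\alpha,\gamma)$. We write $z_s$ for the vector that keeps the $s$ entries of $z$ of largest modulus and is zero elsewhere.

\begin{thm}\label{upper}
Let $LT<\tau(\alpha,\gamma)$. There is a constant $C=C(\alpha,\gamma,LT)$ with the following property. Let $R>0$, $p\ge1$, $1\le s\le m$, and
$$\alpha m\le n\le m,\qquad n\ge C\big(s\ln(em/s)+\ln p\big).$$
Let $A$ be $\sqrt{m/n}$ times the first $n$ rows of a uniformly random orthogonal matrix. There is a deterministic decoder making at most
$$p\,C^s(m/s)^{\lceil\gamma s\rceil}\ \text{ simulations if }\gamma>0,\qquad Cp\ \text{ simulations if }\gamma=0,$$
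such that, for each $f\in\mathcal F_L$ and each $x^0$ with $\|x^0\|\le R$, with probability at least $1-e^{-n/C}$ every $b$ satisfying \eqref{obs} leads to
$$\|x^*-x^0\|\le2^{-p}R+C\big(\|x^0-x^0_s\|+\epsilon\big).$$
Its other work consists of $Cp$ products with $A$ or $A^\top$, and $Cm$ arithmetic operations for each simulation allowed.
\end{thm}

The second result shows that $\tau(\alpha,\gamma)$ cannot be increased at any point, whatever the sensors and the decoder.

\begin{thm}\label{lower}
Let $LT>\tau(\alpha,\gamma)$. There is $c=c(\alpha,\gamma,LT)>0$ such that, whenever $1\le s\le cm$, one can find a random field $f\in\mathcal F_L$ and a random $s$-sparse unit vector $x^0$ with the following property. For every matrix $A$ with $n\le(\alpha+c)m$ rows, every decoder that receives $b=Ax(T)$ and makes at most
$$c^s(m/s)^{\lfloor\gamma s\rfloor+1}$$
simulations achieves $\|x^*-x^0\|\le1/2$ with probability at most $1/10$.
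\end{thm}

Together the two theorems answer Question 1.

\begin{cor}\label{law}
Fix $LT$. Let $m\to\infty$ with $n/m\to\alpha\in[0,1)$ and $n/(s\ln(em/s))\to\infty$, and put
$$\gamma_*:=1-\frac{e^{2\pi-4LT}}{1-\alpha}.$$
\begin{enumerate}
\item[(i)] If $\gamma_*>0$ and $s\to\infty$, then $Q=\binom ms^{\gamma_*+o(1)}$.
\item[(ii)] If $\gamma_*>0$, $s$ is fixed and $\gamma_*s$ is not an integer, then $Q=\Theta(m^{\lceil\gamma_*s\rceil})$.
\item[(iii)] If $\gamma_*<0$, then $Q=O(1)$.
\end{enumerate}
\end{cor}

For Question 2, the critical fraction of sensors is therefore $\max\{0,1-e^{2\pi-4LT}\}$. Since $\gamma_*<1$, exhaustive search can be improved by a power at every time. For example, when $LT=2$ the exponent is about $0.82$ with $o(m)$ sensors and about $0.64$ with $m/2$ sensors, while $0.83m$ sensors allow polynomial time.

The constant in Theorem~\ref{upper} comes from a compactness argument and is not estimated, so the decoder establishes the exponent but is not proposed for numerical use. We do not decide the borderline case $LT=\tau(\alpha,\gamma)$. Theorem~\ref{lower} needs no complexity assumption, but it concerns access to $f$ by simulation rather than by a formula.

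Guessing part of the support is also the source of the trade-off for sparse principal components found by Ding, Kunisky, Wein and Bandeira \cite{DKWB}. Our decoder combines it with greedy selection as in matching pursuit \cite{MZ} and with a covering argument as in \cite{BJPD}. Hiding a direction from an oracle is a classical route to lower bounds \cite{NY}. What makes the two bounds meet is Lemma~\ref{rigid}, in which guesses at time $0$ and measurements at time $T$ play symmetric roles. Its extremal curves give the fields of Theorem~\ref{lower}.

\section{Proofs of Results}

We write $P_E$ for the orthogonal projection onto a closed subspace $E$, and $P_E^\perp=I-P_E$. For a set $S$ of indices, $P_S$ is the corresponding coordinate projection.

\subsection{Proof of Theorem~\ref{upper}}

If $\gamma=0$, put $\gamma_0=0$. Otherwise choose $\gamma_0\in(0,\gamma)$ with $LT<\tau(\alpha,\gamma_0)$. After rescaling time we may assume that
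\begin{equation}\label{norm}
L<1,\qquad T=\frac\pi2+\ell,\qquad \theta:=e^{-2\ell}=\sqrt{(1-\alpha)(1-\gamma_0)}.
\end{equation}
The points $\pi/4$ and $T-\pi/4$ divide $[0,T]$ into a first, a middle and a last interval. Set
$$\sigma(t)=\min\{\max\{t-\pi/4,0\},\ell\},\qquad \mu(t)=\frac{\sinh2\sigma(t)}{\sinh2\ell},\qquad \nu(t)=\mu(T-t).$$
When $\ell=0$, let $\mu$ be the indicator function of $(\pi/4,T]$ instead. For a Lipschitz curve $v$ in a real Hilbert space, define
$$M(v)=\int_0^T\mu\,(\|\dot v\|^2-\|v\|^2)\,dt,\qquad N(v)=\int_0^T\nu\,(\|\dot v\|^2-\|v\|^2)\,dt.$$
Both forms are additive on curves that lie in mutually orthogonal subspaces. The following inequalities of Wirtinger type are proved by the classical Riccati substitution (see \cite{Be}).

\begin{lem}\label{wirt}
If $v(T)=0$ and $G$ is a bounded operator between Hilbert spaces, then
$$M(v)\ge0,\qquad -N(v)\le\theta^{-1}M(v),\qquad M(Gv)\le\|G\|^2M(v).$$
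If $v(0)=0$, the same holds with $M$ and $N$ interchanged.
\end{lem}

\begin{proof}
Let $\psi$ equal $\tan t$, $1$ and $\cot(T-t)$ on the three intervals. Then
$$\|\dot v\|^2-\|v\|^2=\|\dot v+\psi v\|^2-(\psi\|v\|^2)'+(\psi'-1-\psi^2)\|v\|^2.$$
The last coefficient is $-2$ on the middle interval and $0$ elsewhere. The function $\psi\|v\|^2$ tends to zero at both endpoints, because $v$ is Lipschitz and $v(T)=0$. Let $\varphi\ge0$ be a nondecreasing weight that is constant on each outer interval. Integration by parts gives
$$\int_0^T\varphi\,(\|\dot v\|^2-\|v\|^2)\,dt\ge\int_{[\pi/4,\,T-\pi/4]}\|v\|^2\,(d\varphi-2\varphi\,dt).$$
The right side is nonnegative for $\varphi=\mu$ and for $\varphi=\theta e^{2\sigma}$, which equals $\mu+\theta\nu$ almost everywhere. This proves the first two inequalities. The third is the first applied to $(\|G\|^2I-G^*G)^{1/2}v$. Reversing time gives the last assertion.
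\end{proof}

In the next lemma, $h$ will be the error trajectory, $P$ the projection seen by the sensors, and $U$ the span of the vectors kept by the decoder. The subspace $V$ is spanned by those kept vectors that have a short description independent of $A$, and $W$ by the vectors that can be reached from $V$ after one correct guess.

\begin{lem}\label{rigid}
Assume \eqref{norm}. Let $V\subset U$ and $V\subset W\subset Z\subset Y$ be closed subspaces of a real Hilbert space, and let $P$ be an orthogonal projection. Let $h:[0,T]\to Y$ be Lipschitz with $h(0)\in Z$, and put $w=(P_Z-P_V)h$. Suppose that
\begin{enumerate}
\item[(a)] $\|P_E^\perp\dot h\|\le L\|P_E^\perp h\|$ almost everywhere, for $E=U$ and for $E=W$;
\item[(b)] $PU\subset U$, $Ph(T)\in U$, and $\|Py\|^2\ge\alpha\|y\|^2$ for all $y\in Y$;
\item[(c)] $P_Zy=P_Vy$ for all $y\in U\cup\{h(T)\}$;
\item[(d)] $M(P_W^\perp w)\le(1-\gamma_0)M(w)$.
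\end{enumerate}
Then $h(0)\in V$.
\end{lem}

\begin{proof}
Put $a=P_Z^\perp h$, so that $h=P_Vh+w+a$. The curve $a$ lies in $Y$ and $a(0)=0$. By (c), $w(T)=0$.

The decomposition $P_W^\perp h=P_W^\perp w+a$ is orthogonal, and $N(P_W^\perp h)\le0$ by (a). Hence Lemma~\ref{wirt} and (d) give
\begin{equation}\label{first}
N(a)\le-N(P_W^\perp w)\le\theta^{-1}M(P_W^\perp w)\le\theta^{-1}(1-\gamma_0)M(w).
\end{equation}

By (c), the space $Z\cap V^\perp$ is orthogonal to $U$. It is therefore also orthogonal to $P_U^\perp Z^\perp$, and $P_U^\perp h=w+P_U^\perp a$ is an orthogonal decomposition. By (a),
\begin{equation}\label{second}
M(w)+\Delta\le-M(P_U^\perp a),\qquad \Delta:=(1-L^2)\int_0^T\mu\,\|P_U^\perp h\|^2\,dt.
\end{equation}
Since $PU\subset U$, the projections $P$ and $P_U$ commute. Thus $P_U^\perp a$ is the orthogonal sum of
$$a_1=P_U^\perp Pa\qquad\text{and}\qquad a_2=P_U^\perp(I-P)a.$$
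By (b) and (c), $Pa(T)=Ph(T)-PP_Vh(T)\in U$. So $a_1(T)=0$ and $M(a_1)\ge0$. Also $a_2(0)=0$, and the restriction of $I-P$ to $Y$ has norm at most $\sqrt{1-\alpha}$. Therefore
\begin{align*}
M(w)+\Delta&\le-M(a_2)&&\text{(by \eqref{second})}\\
&\le\theta^{-1}N(a_2)\le\theta^{-1}(1-\alpha)N(a)&&\text{(by Lemma~\ref{wirt})}\\
&\le\theta^{-2}(1-\alpha)(1-\gamma_0)M(w)=M(w)&&\text{(by \eqref{first} and \eqref{norm})}.
\end{align*}
Hence $\Delta=0$, and $P_U^\perp h$ vanishes on the last interval. By (a) and Gronwall's inequality it vanishes on $[0,T]$. So $h(0)\in U\cap Z$, and (c) gives $h(0)\in V$.
\end{proof}

\noindent{\bf The decoder.} Put $k=\lceil\gamma s\rceil$ and fix an integer $d\ge3$, to be chosen in Lemma~\ref{round}. From now on $C$ denotes constants that depend only on $d$, $\alpha$, $\gamma$ and $LT$. All ties are broken by a fixed rule. Since $AA^\top=(m/n)I$, the matrix $P=(n/m)A^\top A$ is an orthogonal projection.

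Let $\Gamma$ be the set of $ds$-sparse vectors in the unit ball whose entries are multiples of $1/(d\sqrt s)$. Rounding entries toward zero takes any $ds$-sparse vector of the unit ball into $\Gamma$ and moves it by at most $d^{-1/2}$. The elements of $d\sqrt s\,\Gamma$ are integer vectors of $l_1$ norm at most $d^2s$. So at most $C^s$ of them are supported in a given set of at most $ds$ indices, and $\#\Gamma\le(em/s)^{Cs}$. Let $\tp(z)$ be the set of positions of the $\min\{ds,m\}$ entries of $z$ of largest modulus.

The decoder works in rounds. A round receives a radius $r$ and an $s$-sparse vector $\hat x$, whose support we call $S_0$. Let $\Phi_{t,t'}$ be the flow of \eqref{ode} from time $t$ to time $t'$, and put
$$\hat x(t)=\Phi_{0,t}(\hat x),\qquad \Psi_{t,t'}(z)=\frac{\Phi_{t,t'}(\hat x(t)+rz)-\hat x(t')}r,\qquad \beta=\frac{b-A\hat x(T)}r.$$
Then $\Psi$ is the flow of a field in $\mathcal F_L$ that vanishes at the origin. For $t\le t'$, Gronwall's inequality shows that $\Psi_{t,t'}$ and its inverse are $e^{LT}$-Lipschitz, and that
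\begin{equation}\label{gron}
\|\Psi_{t,t'}(y)-\Psi_{t,t'}(z)-(y-z)\|\le(e^{L(t'-t)}-1)\|y-z\|.
\end{equation}
For a finite set $\cE\subset\R^m$, let $\cE^+\supset\cE$ consist of all vectors
$$y+z,\qquad (i/d)z,\qquad \Psi_{t,t'}(z),$$
where $y,z\in\cE$, $i$ is an integer with $|i|\le d$, and $t\le t'$ are multiples of $T/d$ in $[0,T]$.

A \emph{guess} is a set $J$ of $k$ indices. Its trial lists $\cW_i=\cW_i(\cE,J)$ start from $\cW_0=\cE$. If $k\ge1$, the list $\cW_{i+1}$ consists of $\cW_i^+$ and all elements of $\Gamma$ supported in $S_0\cup J$ or in $\tp(z)$ for some $z\in\cW_i$. If $k=0$, all the $\cW_i$ equal $\cE$.

The round starts with $\cV_0=\{0\}$ and $\cU_0=\{0,(n/m)A^\top\beta\}$. For $j=0,\dots,d-1$ it does the following.
\begin{enumerate}
\item Form all \emph{residuals} $\rho=u-v$ and $\rho=A^\top(\beta-Av)$, with $u\in\cU_j$ and $v\in\cV_j$.
\item For each residual, choose $z_\rho$ maximizing $\langle\rho,z\rangle$ over all $z\in\bigcup_J\cW_d(\cV_j,J)$ with $\|z\|\le1$. Also let $g_\rho\in\Gamma$ be the rounding of $\rho_{2s}/\|\rho_{2s}\|$, or zero if $\rho=0$.
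\item Put $\cV_{j+1}=\cV_j^+\cup\{z_\rho,g_\rho:\rho\text{ a residual}\}$ and $\cU_{j+1}=\cU_j^+\cup P\cU_j\cup\cV_{j+1}$.
\end{enumerate}
Finally, it chooses $v^*$ minimizing $\|\beta-A\Psi_{0,T}(v)\|$ over $v\in\cV_d$ with $\|v\|\le2$. Its output $\hat x'$ is $(\hat x+rv^*)_s$, with entries rounded toward zero to multiples of $r/(4\sqrt s)$. For later use, note that
\begin{align}
\langle\rho,g_\rho\rangle&\ge(1-d^{-1/2})\langle\rho,z\rangle&&\text{for all $2s$-sparse }z\in\Gamma,\label{greedy}\\
\|\hat x'-z\|&\le2\|\hat x+rv^*-z\|+r/4&&\text{for all $s$-sparse }z.\label{thresh}
\end{align}

Only two vectors are kept for each residual, so $\cU_j$ and $\cV_j$ have at most $C$ elements. Each trial list has at most $C^s$ elements, and there are $\binom mk\le e^s(m/s)^k$ guesses. When $k=0$ no trial list has to be built. Thus $p$ rounds have the cost stated in the theorem.

\begin{lem}\label{round}
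The following holds if $d$ is large enough in terms of $\alpha$, $\gamma$ and $LT$. Let $\bar x$ be $s$-sparse with $\|\bar x-\hat x\|\le r$, and put $h(t)=\Psi_{0,t}((\bar x-\hat x)/r)$. Let $\cY_j$ be obtained from $\Gamma\cup\{h(0)\}$ by $jd$ applications of $\cE\mapsto\cE^+$. Suppose that $AA^\top=(m/n)I$, $n\ge\alpha m$, and
\begin{equation}\label{jl}
\|\beta-Ah(T)\|\le\frac1d,\qquad |\langle Ay,Az\rangle-\langle y,z\rangle|\le\frac{\|y\|\|z\|}d\quad(y,z\in\cY_{d+1}).
\end{equation}
Then $\|v^*-h(0)\|\le1/8$.
\end{lem}

\begin{proof}
By induction, $\cV_j\subset\cY_j$ and $\cW_d(\cV_j,J)\subset\cY_{j+1}$ for $j\le d$. Let $S$ be a set of $s$ indices containing the support of $\bar x$.

Suppose that there is a counterexample for each of infinitely many $d$. All its data, including $m$, $n$, $s$ and $f$, may depend on $d$. Fix a nonprincipal ultrafilter on these values of $d$. Limits and the words ``almost all'' refer to it. Let $H$ be the ultraproduct of the spaces $\R^m$ \cite{He}, that is, the Hilbert space of bounded sequences $(z_d)$ with inner product $\lim\langle y_d,z_d\rangle$, modulo null sequences.

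The projection $P$ and the coordinate projections act term by term and give orthogonal projections in $H$. We also let $\Psi_{t,t'}$ act term by term, after rounding $t$ and $t'$ down to multiples of $T/d$. The Lipschitz bounds and \eqref{gron} persist. The curves $h$ are uniformly bounded and uniformly Lipschitz in $t$. They therefore define a Lipschitz curve $h$ in $H$ with $h(t')=\Psi_{t,t'}(h(t))$.

Given lists $\cE_j$ with $\cE_j^+\subset\cE_{j+1}$, call an element of $H$ \emph{listed} if, for some fixed $j$, it has a representative with $z_d\in\cE_j$ for almost all $d$. The listed elements form a linear space invariant under every $\Psi_{t,t'}$, and so does its closure. Fix a sequence $J$ of guesses. Let $U$, $V$, $W$ and $Y$ be the closed spaces obtained in this way from $\cU_j$, $\cV_j$, $\cW_j(\cV_j,J)$ and $\cY_j$, and put
$$Z=\overline{W+\ran P_{S\cup S_0}}.$$
Only $W$ and $Z$ depend on $J$. Rounding into $\Gamma$ shows that $Z\subset Y$. Clearly $V\subset U\cap W$, $h(0)\in Z$ and $h(t)\in Y$. We check (a)--(c) of Lemma~\ref{rigid} for every $J$, and (d) for a suitable $J$.

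\smallskip
(a) Let $E$ be $U$ or $W$, and let $z=P_Eh(t)$. Since $\Psi_{t,t'}(z)-z\in E$, inequality \eqref{gron} gives
$$\|P_E^\perp(h(t')-h(t))\|\le(e^{L(t'-t)}-1)\|P_E^\perp h(t)\|.$$
Divide by $t'-t$ and let $t'\downarrow t$.

\smallskip
(b) Step 3 gives $PU\subset U$. By \eqref{jl}, the vector $(n/m)A^\top\beta\in\cU_0$ is within $1/d$ of $Ph(T)$, so $Ph(T)\in U$. For $y\in\cY_{d+1}$ we have $\|Py\|^2=(n/m)\|Ay\|^2\ge\alpha(1-1/d)\|y\|^2$, which gives the bound on $Y$.

\smallskip
(c) By density, we may suppose that $y=h(T)$ or that $y$ is a listed element of $U$. Let $z$ have norm less than $1$ and be either a listed element of $W$ or an element of $\ran P_{S\cup S_0}$. In the second case, represent it by $2s$-sparse elements of $\Gamma$. Given $\eta>0$, choose a listed $v\in V$ with $\|v-P_Vy\|\le\eta$. Take $j$ large enough for all the listed elements involved, and consider the residual at stage $j$ given by
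$$\rho_d=A^\top(\beta-Av_d)\ \text{ if }y=h(T),\qquad \rho_d=y_d-v_d\ \text{ otherwise.}$$
The sequence $\rho_d$ need not be bounded. However, for every bounded sequence $z'_d\in\cY_{d+1}$ we have
$$\lim\langle\rho_d,z'_d\rangle=\langle y-v,z'\rangle,$$
by \eqref{jl} in the first case and trivially in the second. Both $z_\rho$ and $g_\rho$ define elements of the unit ball of $V$. By the choice of $z_\rho$, or by \eqref{greedy}, one of them, say $z'$, satisfies
$$\langle y-v,z\rangle\le\langle y-v,z'\rangle=\langle P_Vy-v,z'\rangle\le\eta.$$
Hence $\langle P_V^\perp y,z\rangle\le2\eta$. Since $\eta$ is arbitrary and $z$ may be replaced by $-z$, we conclude that $P_V^\perp y\perp Z$. This is (c).

\smallskip
(d) If $\gamma=0$, then $W=V$ and $P_W^\perp w=w$, so (d) holds. Let $\gamma>0$. The curve
$$w_0:=P_Sw=P_SP_V^\perp h$$
does not depend on $J$, and $w_0(T)=w(T)=0$ by (c). Fix an integer $q\ge1/(\gamma-\gamma_0)$. For each $d$, arrange $S$ on a circle and lay $q$ arcs $J_1,\dots,J_q$ of $k$ indices end to end around it. Every index is covered at least $\lfloor qk/s\rfloor\ge q\gamma_0$ times. So the operator $D=\sum_iP_{J_i}-q\gamma_0P_S$ is positive, and Lemma~\ref{wirt} gives
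$$\sum_{i=1}^qM(P_{J_i}w_0)-q\gamma_0M(w_0)=M(D^{1/2}w_0)\ge0.$$
We may thus take for $J$ one of the $J_i$ such that $M(P_{S\setminus J}w_0)\le(1-\gamma_0)M(w_0)$.

For $z\in\R^m$, the entries outside $\tp(z)$ have modulus at most $\|z\|/\sqrt{ds}$. So $P_Sz$ is within $\|z\|/\sqrt d$ of $P_{S\cap\tp(z)}z$. The definition of the trial lists now shows that $P_SW\subset W$, and hence that $P_S$ commutes with $P_W$. It also shows that $\ran P_{S_0\cup J}\subset W$. Consequently $Z=\overline{W+\ran P_S}$ and $P_W^\perp Z\subset\ran P_S$, so that
$$P_W^\perp w=P_SP_W^\perp w=P_W^\perp w_0=P_W^\perp P_{S\setminus J}w_0.$$
By Lemma~\ref{wirt},
$$M(P_W^\perp w)\le M(P_{S\setminus J}w_0)\le(1-\gamma_0)M(w_0)\le(1-\gamma_0)M(w),$$
which is (d).

\smallskip
Lemma~\ref{rigid} now gives $h(0)\in V$. For $0<\eta<1$, choose a listed $v\in V$ with $\|v-h(0)\|\le\eta$. For almost all $d$, the vector $v_d$ competes in the choice of $v^*$. Passing to the limit with the help of \eqref{jl}, we obtain
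$$\|h(T)-\Psi_{0,T}(v^*)\|\le\|h(T)-\Psi_{0,T}(v)\|\le e^{LT}\eta$$
in $H$. Hence $\|v^*-h(0)\|\le e^{2LT}\eta$ for every $\eta$. This is impossible, since the distance exceeds $1/8$ in each counterexample.
\end{proof}

We can now finish the proof. Fix $d$ as in Lemma~\ref{round}. Start from $\hat x=0$ and $r=R$, run $p$ rounds, halving $r$ after each, and let $x^*$ be the last output. Put $\bar x=x^0_s$.

The input of the round with radius $r$ is $s$-sparse, and its entries are multiples of $r/(2\sqrt s)$. At most $(Cm/s)^s$ such vectors lie within $r$ of $\bar x$. Each of them determines a set $\cY_{d+1}$ with at most $(em/s)^{Cs}$ elements, and none of these sets depends on $A$ or $b$. For a fixed $y$ and $0<\delta<1$, the Johnson--Lindenstrauss estimate \cite{DG} states that
$$\Pr\big\{\,|\|Ay\|^2-\|y\|^2|>\delta\|y\|^2\big\}\le2e^{-c_0\delta^2n},$$
with an absolute constant $c_0>0$. Apply it with $\delta=1/d$ to the sums and differences of the normalized elements of each of these sets, and to $x(T)-\Phi_{0,T}(\bar x)$. By polarization, a union bound and the assumption on $n$, with probability at least $1-e^{-n/C}$ the second condition in \eqref{jl} holds for all the sets, and
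$$\|b-A\Phi_{0,T}(\bar x)\|\le\epsilon':=\epsilon+2e^{LT}\|x^0-\bar x\|.$$

Assume that this event occurs. If $\|\hat x-\bar x\|\le r$ and $r\ge d\epsilon'$, then Lemma~\ref{round} and \eqref{thresh} give $\|\hat x'-\bar x\|\le r/2$. So either $\|x^*-\bar x\|\le2^{-p}R$, or some round starts with $\|\hat x-\bar x\|\le r<d\epsilon'$. By \eqref{thresh} with $z=\hat x$, any round moves the estimate by at most five times its radius. In the second case we therefore have $\|x^*-\bar x\|\le11d\epsilon'$. The theorem follows. \qed

\subsection{Proof of Theorem~\ref{lower}}

Choose $\delta>0$ such that $\alpha'=\alpha+\delta$ and $\gamma'=\gamma+\delta$ are less than $1$ and $\tau(\alpha',\gamma')=LT$. Rescale time so that $L=1$. Then $T=\pi/2+\ell$, where $e^{-4\ell}=(1-\alpha')(1-\gamma')$. On the first, middle and last intervals, respectively, let
$$w(t)=\cos t,\quad \frac{e^{\pi/4-t}}{\sqrt2},\quad e^{-\ell}\sin(T-t);\qquad\quad \lambda(t)=\tan t,\quad 1,\quad \tan(T-t).$$
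Put $a(t)=e^\ell\sqrt{1-\gamma'}\,w(T-t)$. The functions $w$ and $a$ are $C^1$, with $w(0)=1$ and $a(0)=w(T)=0$, and $0\le\lambda\le1$. Direct computation gives
\begin{equation}\label{rel}
\begin{array}{llll}
\dot w=-\lambda w,&a=\lambda\dot a,&\dot a^2=(1-\gamma')w^2&\text{on the first interval},\\
\dot w=-w,&\dot a=a&&\text{on the middle interval},\\
w=-\lambda\dot w,&\dot a=\lambda a,&\dot w^2=(1-\alpha')a^2&\text{on the last interval}.
\end{array}
\end{equation}

Write $z=(z',z'')\in\R^{m_1}\times\R^{m_2}=\R^m$. For unit vectors $\xi\in\R^{m_1}$ and $u\in\R^{m_2}$, define
$$x(t)=(w(t)\xi,\,a(t)u),\qquad B(t)z=\lambda(t)(-z',z''),$$
$$K=\{z:\ \langle z',\xi\rangle^2\le\gamma'\|z'\|^2,\ \ \langle z'',u\rangle^2\le\alpha'\|z''\|^2\}.$$
We construct a field that has $x(\cdot)$ as a solution and agrees with $B(t)z$ on $K$. First, we claim that
\begin{equation}\label{compat}
\|\dot x(t)-B(t)z\|\le\|x(t)-z\|\qquad(z\in K).
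\end{equation}
By \eqref{rel}, the difference $\|x-z\|^2-\|\dot x-Bz\|^2$ vanishes on the middle interval. On the first and last intervals it equals, respectively,
\begin{gather*}
(1-\lambda^2)\big(\|w\xi-z'\|^2+\|z''\|^2-(1-\gamma')w^2\big),\\
(1-\lambda^2)\big(\|au-z''\|^2+\|z'\|^2-(1-\alpha')a^2\big).
\end{gather*}
For $z\in K$ we have $\|w\xi-z'\|^2\ge(1-\gamma')w^2$ and $\|au-z''\|^2\ge(1-\alpha')a^2$, which proves \eqref{compat}.

Let $\zeta=(0,u)$ for $t\le T/2$ and $\zeta=(-\xi,0)$ for $t>T/2$. By \eqref{rel}, $\dot x-Bx$ is a nonnegative multiple of $\zeta$, and it vanishes on the middle interval. Introduce the seminorm
$$[z]_t=\big(\|z\|^2-\|Bz\|^2+\langle Bz,\zeta\rangle^2\big)^{1/2}\ge|\langle Bz,\zeta\rangle|.$$
In the manner of McShane's extension formula \cite{Mc}, set
$$f(t,z)=Bz+\max\big\{0,\ \langle\dot x-Bz,\zeta\rangle-[z-x]_t\big\}\,\zeta.$$
On the middle interval $f=Bz$, so $f$ is continuous. Its component along $\zeta$ is the maximum of $\langle Bz,\zeta\rangle$ and $\langle\dot x,\zeta\rangle-[z-x]_t$, and both are $1$-Lipschitz for $[\,\cdot\,]_t$. Its component orthogonal to $\zeta$ is that of $Bz$. Hence
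$$\|f(t,y)-f(t,z)\|^2\le\|B(y-z)\|^2-\langle B(y-z),\zeta\rangle^2+[y-z]_t^2=\|y-z\|^2,$$
and $f\in\mathcal F_1$. Moreover $f(t,x(t))=\dot x(t)$, so $x(\cdot)$ solves \eqref{ode} with $x^0=(\xi,0)$ and $x(T)=(0,a(T)u)$.

The vectors $\dot x-Bz$ and $B(x-z)$ have the same component orthogonal to $\zeta$. Thus \eqref{compat} says that $|\langle\dot x-Bz,\zeta\rangle|\le[z-x]_t$, and so $f(t,z)=B(t)z$ on $K$. The flow of $B$ only rescales $z'$ and $z''$, and therefore preserves $K$. Consequently, \emph{a simulation started in $K$ gives the same answer for $f$ as for the linear field $B(t)z$}, which does not depend on $\xi$ or $u$.

Now let $m_1=\lceil\eta m\rceil$. We choose first $\eta>0$ and then $c>0$ so small that the assumptions $1\le s\le cm$ and $n\le(\alpha+c)m$ imply
$$s\le m_1,\qquad m_2\ge m/2,\qquad \sqrt\gamma+\eta\le\sqrt{\gamma'},\qquad \sqrt{n/m_2}+2\eta\le\sqrt{\alpha'}.$$
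Let $\xi$ have a uniformly random support $S$ of size $s$, with independent symmetric entries $\pm s^{-1/2}$ on $S$. Let $u$ be uniform on the unit sphere and independent of $\xi$.

Fix $A$ and the random choices of the decoder. Put $k=\lfloor\gamma s\rfloor\le s-1$, and let $q\le c^s(m/s)^{k+1}$ be the number of simulations allowed. The vector $b$ is a function of $\Pi u$, where $\Pi$ is the projection of $\R^{m_2}$ onto the row space of the last $m_2$ columns of $A$. Consider the auxiliary run in which the decoder receives $b$ but its simulations are answered with the linear field. Its starting points and its output are functions of $\Pi u$. If all these starting points lie in $K$, the true run coincides with the auxiliary one.

Let $z$ be one of the starting points. It is independent of $\xi$. The set $G=\{i:|z'_i|>\eta\|z'\|/\sqrt s\}$ has at most $s/\eta^2$ elements. If $\#(S\cap G)\le k$, then
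$$|\langle z',\xi\rangle|\le(\sqrt{k/s}+\eta)\|z'\|\le\sqrt{\gamma'}\,\|z'\|.$$
The probability that $\#(S\cap G)>k$ is at most
$$\binom s{k+1}\Big(\frac s{\eta^2m_1}\Big)^{k+1}\le(2\eta^{-3})^s(s/m)^{k+1}.$$

For the second condition defining $K$, we use concentration on the sphere \cite{Le}: a $1$-Lipschitz function on the unit sphere of $\R^j$ deviates from its mean by more than $\eta$ with probability at most $2e^{-c_0\eta^2j}$. The mean of $\|\Pi u\|$ is at most $\sqrt{n/m_2}$. Given $\Pi u$, the vector $u-\Pi u$ is uniform on a sphere of radius at most $1$ in a space of dimension at least $(1-\alpha')m/2$. So there is $c_1>0$, independent of $c$, such that outside an event of probability $4e^{-c_1m}$,
$$|\langle z'',u\rangle|\le\|\Pi u\|\|z''\|+|\langle z'',u-\Pi u\rangle|\le(\sqrt{n/m_2}+2\eta)\|z''\|\le\sqrt{\alpha'}\,\|z''\|.$$

Finally, let $z^*$ be the output of the auxiliary run. If $\|z^*-x^0\|\le1/2$, then $z^*\ne0$ and $\langle z^*,x^0\rangle^2\ge\frac34\|z^*\|^2$. Given $z^*$, the mean of $\langle z^*,x^0\rangle^2$ is at most $\|z^*\|^2/m_1$, so this has probability at most $4/(3m_1)$.

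Since $q\le(cm/s)^s\le e^{cm}$, the probability that the true run succeeds is at most
$$(2c\eta^{-3})^s+4e^{(c-c_1)m}+\frac4{3\eta m}.$$
As $m\ge1/c$, this is at most $1/10$ when $c$ is small enough. \qed

\subsection{Proof of Corollary~\ref{law}}

The assumptions imply that $m/s\to\infty$, so $\ln\binom ms=(1+o(1))\,s\ln(m/s)$. The number $\tau(\alpha,\gamma)-LT$ has the sign of $\gamma-\gamma_*$.

Let $\gamma\in[0,1)$ exceed $\gamma_*$. Apply Theorem~\ref{upper} with $p=R=1$ and $\epsilon=0$, after decreasing $\alpha$ slightly if it is positive. For large $m$ we obtain $Q\le C^s(m/s)^{\lceil\gamma s\rceil}$, and $Q\le C$ if $\gamma=0$. This proves (iii).

If $0\le\gamma<\gamma_*$, then Theorem~\ref{lower}, averaged over $A$, gives $Q\ge c^s(m/s)^{\lfloor\gamma s\rfloor+1}$ for large $m$. Letting $\gamma$ approach $\gamma_*$ from both sides proves (i). Under the assumptions of (ii), both $\lceil\gamma s\rceil$ and $\lfloor\gamma s\rfloor+1$ equal $\lceil\gamma_*s\rceil$ for $\gamma$ near $\gamma_*$, which proves (ii). \qed

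\end{document}
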